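\documentclass{elsart}
\usepackage{amsmath}
\usepackage{url}
\begin{document}
\begin{center}
{\Large{\bf The Rademacher-Walsh Kernel is a ``Dirac'' Kernel (via Cancellation in a Single Coordinate)}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract}\\
A probability distribution on binary vectors can be estimated from a sample by expanding it in Rademacher-Walsh polynomials. Mussa and Afzal proved that the kernel of the full expansion is a ``Dirac'' kernel. Their proof uses three scenarios, several binomial identities and an induction.

This note proves the same theorem in a few lines from the definition of the polynomials. Once two patterns differ in one coordinate, the terms of the kernel cancel in pairs, whatever the other coordinates are.

The proof is much simpler than that of Mussa and Afzal. The cancellation is classical, however, so the note matches the simplest known proofs and falls short of a strict improvement on them.

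\section{Introduction}
Let ${\cal B}=\{0,1\}^{L}$ and $[L]=\{1,\dots,L\}$. The Rademacher-Walsh polynomials \cite{Duda} are the $2^{L}$ functions
\begin{equation}\label{basis}
\varphi_{S}({\bf x})=\prod_{l\in S}(2x_{l}-1),\qquad S\subseteq[L],\quad {\bf x}=(x_{1},\dots,x_{L})\in{\cal B},
\end{equation}
where an empty product is 1.\footnote{In \cite{Mussa} the same functions are numbered $\varphi_{0},\dots,\varphi_{2^{L}-1}$. A sum over all of them does not depend on the numbering.} Given sample patterns ${\bf x}_{1},\dots,{\bf x}_{N}\in{\cal B}$, the series estimate of their distribution assigns to $\varphi_{S}$ the coefficient $\hat{\alpha}_{S}=2^{-L}N^{-1}\sum_{j}\varphi_{S}({\bf x}_{j})$. The estimate is therefore
\begin{equation}\label{estimate}
\hat{p}({\bf x})=\sum_{S\subseteq[L]}\hat{\alpha}_{S}\varphi_{S}({\bf x})=\frac{1}{N}\sum_{j=1}^{N}K({\bf x}_{j},{\bf x}),
\end{equation}
with the kernel
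\begin{equation}\label{kernel}
K({\bf x}_{j},{\bf x})=\sum_{S\subseteq[L]}\frac{\varphi_{S}({\bf x}_{j})}{\sqrt{2^{L}}}\frac{\varphi_{S}({\bf x})}{\sqrt{2^{L}}}.
\end{equation}

Mussa and Afzal \cite{Mussa} evaluate Eq.~\ref{kernel} by grouping its terms by degree. The resulting identity is also known in other forms: as the formula for the Walsh-Dirichlet kernel of order $2^{L}$ \cite{Paley,Fine}, and as the orthogonality of the Walsh-Hadamard matrix, which Campello \cite{Campello} uses for this estimation problem.

The shortest earlier proofs that I know are of two kinds. One multiplies out all $L$ factors of the indicator polynomial of a point, which is $\prod_{l}(1+u_{l}v_{l})/2$ in $\pm1$ coordinates \cite[Section 1.2]{ODonnell}. The other cancels terms by flipping one bit. It is a standard way to show that a non-constant parity function has mean zero \cite{Maji}, and it underlies Freivalds' trick \cite{UCR}. The proof below applies this second idea to the index $S$. The idea is not mine, but no result from these sources is assumed.

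Section 2 states the theorem and carries out the cancellation, Section 3 deduces the theorem, and Section 4 compares the proofs.

\section{Main Idea}

\textbf{Theorem 1} (Mussa and Afzal \cite{Mussa})~\emph{For every $L\geq1$ and all ${\bf x}_{j},{\bf x}\in{\cal B}$,}
\begin{equation}
K({\bf x}_{j},{\bf x})=
\begin{cases}
1,&{\bf x}_{j}={\bf x},\\
0,&{\bf x}_{j}\neq{\bf x}.
\end{cases}
\end{equation}

Binomial coefficients enter \cite{Mussa} only because the subsets $S$ are sorted by size. They disappear if the subsets are sorted by whether they contain one chosen coordinate.

\textbf{Lemma 1}~\emph{Let $a_{1},\dots,a_{L}$ be real numbers, and put $z_{S}=\prod_{l\in S}a_{l}$. If $a_{k}=-1$ for some $k$, then $\sum_{S\subseteq[L]}z_{S}=0$.}

\emph{Proof:} Pair each $S$ that omits $k$ with $S\cup\{k\}$. Every subset of $[L]$ lies in exactly one pair, and each pair contributes $z_{S}+a_{k}z_{S}=0$.

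\section{\emph{Proof of} Theorem 1}

Write $x_{jl}$ for the $l$th coordinate of ${\bf x}_{j}$, and take $a_{l}=(2x_{jl}-1)(2x_{l}-1)$. This is $1$ if $x_{jl}=x_{l}$, and $-1$ otherwise. By Eqs.~\ref{basis} and \ref{kernel},
\[
K({\bf x}_{j},{\bf x})=2^{-L}\sum_{S\subseteq[L]}z_{S}.
\]
If ${\bf x}_{j}={\bf x}$, all $2^{L}$ terms $z_{S}$ equal 1, so $K({\bf x}_{j},{\bf x})=1$. Otherwise some $a_{k}$ equals $-1$, so $K({\bf x}_{j},{\bf x})=0$ by Lemma 1 above. This proves \textbf{Theorem 1}.

\section{Conclusion}

Theorem 1 follows at full strength from one pairing. By Eq.~\ref{estimate}, the full Rademacher-Walsh estimate $\hat{p}({\bf x})$ is just the fraction of sample patterns equal to ${\bf x}$, and can be computed with $O(NL)$ operations.

Compared with \cite{Mussa}, the proof dispenses with both binomial sums, the three auxiliary identities, the induction on the number of agreeing coordinates, and the distinction between total and partial disagreement. Compared with the indicator-polynomial proof, it needs no expansion of an $L$-fold product, although the two are of similar length. It uses neither the orthogonality nor the completeness of the basis. It is, however, the classical bit-flipping argument in the present notation, and I have not found a proof strictly simpler than that argument.

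\end{document}
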